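\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{thmI}{Theorem I}
\newtheorem*{thmII}{Theorem II}
\newtheorem*{thmIII}{Theorem III}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ax}{\mathbb{A}}
\newcommand{\Cx}{\mathcal{C}}
\newcommand{\luk}{\L ukasiewicz}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\relint}{relint}

\begin{document}
\begin{frontmatter}

\title{Triangular bases of convex fuzzy sets span all continuous
piecewise linear functions on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In one variable, the members of a triangular basis of fuzzy sets are
min-convex. In several variables they need not be. We prove that convexity
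can always be restored by subdividing: any finitely many continuous piecewise
linear functions on $[0,1]^m$ are linear combinations of one triangular basis
of min-convex fuzzy sets. For rational data, the basis can be chosen definable
in \luk{} logic. For $m=2$ we further prove a convex normal form theorem: every
formula is equivalent to a strong disjunction of min-convex Schauder hats of one
unimodular triangulation. Along the way we characterise by elementary properties,
in every dimension, the triangular and pseudo-triangular bases whose members are
min-convex, and we axiomatise their theories.
\end{abstract}

\begin{keyword}
\luk{} logic \sep Convex fuzzy sets \sep Triangular bases \sep Normal forms
\sep Triangulations with convex stars.
\MSC[2020] 03B50 \sep 03B52 \sep 52B70
\end{keyword}
\end{frontmatter}

\tableofcontents

\section{Prologue.}

Fix an integer $m\geq1$, the number of observables, and set $D=[0,1]^m$. Our
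\emph{fuzzy sets} are the continuous functions $D\to[0,1]$ that are not
identically zero, and
\[
P=\{f_1,\ldots,f_n\}
\]
always denotes a finite indexed family of them.

Suppose the observables are temperature and humidity, and $f_1$ gives the truth
value of ``The weather is mild''. If two readings are both mild to degree at
least $t$, one expects the same of every reading between them. This requirement
is \emph{min-convexity}. One may also want the truth values to add up to $1$,
to determine the reading, and to be non-zero for as few propositions at a time
as possible. We ask how much expressive power is lost by making all these
demands at once.

For $m=1$ the situation is described by Codara, D'Antona and Marra \cite{CDM}.
They characterise \emph{pseudo-triangular bases} by a list of properties of this
kind, min-convexity among them, and they axiomatise the associated theory in
\luk{} logic. Moreover, each continuous piecewise linear function of one
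variable is a linear combination of some triangular basis. So nothing piecewise
linear is lost.

For several observables, the Epilogue of \cite{CDM} defines a triangular basis
to be the family of hat functions of a triangulation of $D$, and points out the
lack of a comparable elementary characterisation. (Algebraic and homological
ones are found in \cite{MMM,Marra}.) One difficulty is that \emph{hats need no
longer be min-convex}. Cut the square along the diagonal from $(0,0)$ to
$(1,1)$, and join $(\frac23,\frac13)$ to the corners of the lower triangle. The
hat at $(1,0)$ takes the value $\frac14$ at $(\frac14,0)$ and at
$(1,\frac34)$, and vanishes halfway between them. It thus appears that one has to
choose between convex concepts and exact representation.

Our main result is that no such choice is needed. Theorem II, in Section
\ref{s:refine}, says that \emph{in every dimension, any finitely many continuous
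piecewise linear functions on $D$ are linear combinations of a single triangular
basis of min-convex fuzzy sets}. In geometric terms, every polyhedral subdivision
of $D$ is refined by a triangulation all of whose vertex stars are convex. If the
data are rational, the hats can be made definable in \luk{} logic.

Theorem III, in Section \ref{s:normal}, says that for $m=2$ and integer data the
triangulation can even be made unimodular. This strengthens, in two variables,
the normal form theorem of Mundici \cite{Mundici}: the Schauder hats that occur
in it can all be taken min-convex. We do not know whether the same holds for
$m\geq3$.

To begin with, Theorem I in Section \ref{s:char} shows that the bases in
question have an elementary characterisation for every $m$. Their theories need
no axioms beyond the Ruspini condition and pairwise incompatibilities (Corollary
\ref{c:axioms}).

\smallskip
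Convex stars have been studied elsewhere as a \emph{hypothesis}. Leung and Reiner
\cite{LR} call a fan with this property locally convex, and use it to control
the signature of toric varieties. He, Li, Xu and Zheng \cite{HLXZ} use it to
write finite element hats as truncated minima of affine functions. Lemma
\ref{l:stars} collects elementary facts that are in substance contained in these
two papers. Hat bases on arbitrary triangulations are studied in \cite{GCU}, and
uniform fuzzy partitions in several variables in \cite{ZW}. As for existence,
two non-obtuse triangles with a common side have convex union. Hence the planar
case of the refinement statement, without arithmetic conditions, follows from
known theorems on non-obtuse triangulations \cite{BZ,Bishop}. We know of no
earlier proof in arbitrary dimension, nor of the unimodular statement in the
plane.

\section{Properties of fuzzy sets, and of triangulations.}

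A fuzzy set $f$ is \emph{min-convex} if $\{x\in D\mid f(x)\geq t\}$ is convex for
each $t$. Its \emph{support} $\{x\mid f(x)>0\}$ is then convex, too. The family
$P$ is a \emph{Ruspini partition} if $\sum_if_i=1$. It is \emph{separating} if
the map
\[
T_P\colon D\to[0,1]^n,\qquad x\mapsto(f_1(x),\ldots,f_n(x)),
\]
is injective. The following takes the place of the $2$-overlapping condition of
\cite{CDM}.

\begin{defn}
$P$ is \emph{tight} if, for $k=0,\ldots,m$, at most $k+1$ of its members are
non-zero at any given point of a $k$-dimensional face of $D$.
\end{defn}

All triangulations are finite and rectilinear; see \cite{RS} for background. Let
$\Sigma$ be a triangulation of $D$, and $v$ one of its vertices. The \emph{star}
$\st v$ is the union of the simplices containing $v$. The \emph{hat} $h_v$ is the
function that is affine on each simplex, is $1$ at $v$, and is $0$ at the other
vertices.

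\begin{defn}
The family $H_\Sigma$ of all hats of $\Sigma$ is a \emph{triangular basis}. We
call $P$ a \emph{pseudo-triangular basis} if there are a triangulation $\Sigma$
with vertices $v_1,\ldots,v_n$, and a homeomorphism $\theta$ of $D$ carrying each
simplex of $\Sigma$ onto itself, such that $f_i=h_{v_i}\circ\theta$ for all $i$.
\end{defn}

For $m=1$ these are the notions of \cite{CDM}.

A \emph{wall} of $\Sigma$ is an $(m-1)$-simplex lying in two $m$-simplices. The
two vertices of the latter that are not in the wall are its \emph{apices}. The
wall is \emph{good} if it meets the segment joining its apices. If $\sigma$ is an
$m$-simplex with vertex $v$, we write $\ell_{v,\sigma}$ for the affine function
that agrees with $h_v$ on $\sigma$.

\begin{lem}\label{l:stars}
The following are equivalent: all hats of $\Sigma$ are min-convex; all stars of
vertices are convex; all walls are good. When these conditions hold,
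\begin{equation}\label{e:min}
h_v=\max\Bigl\{0,\ \min_{\sigma\ni v}\ell_{v,\sigma}\Bigr\}\quad\text{on }D,
\end{equation}
and every set of pairwise adjacent vertices spans a simplex of $\Sigma$.
\end{lem}

\begin{proof}
For $0<t\leq1$, the set $\{h_v\geq t\}$ is the image of $\st v$ under the
homothety with centre $v$ and ratio $1-t$. This gives the first equivalence.

Let $C\supseteq D$ be the convex cone with apex $v$ generated by $D$. It is the
union of the cones over the $m$-simplices $\sigma\ni v$. Let $\hat h\colon C\to\R$
agree with $\ell_{v,\sigma}$ on the cone over $\sigma$. Then $1-\hat h$ is the
gauge of $\st v$ with respect to $v$, so $\st v$ is convex exactly when $\hat h$
is concave. By restricting to generic segments, one sees that this happens
exactly when $\hat h$ is concave across each wall containing $v$.

Let such a wall have apices $a\in\sigma$ and $b\in\sigma'$, and let $[a,b]$ cross
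its affine hull at $x$. Concavity across the wall means
$\ell_{v,\sigma}(b)\geq\ell_{v,\sigma'}(b)=0$. As $\ell_{v,\sigma}(a)=0$, this
says that $\ell_{v,\sigma}(x)$, the barycentric coordinate of $x$ at $v$, is
non-negative. Letting $v$ vary, we get the second equivalence.

A concave $\hat h$ is the minimum of its pieces, whence (\ref{e:min}). Finally,
let $v$ be adjacent to every vertex of a simplex $\tau$. By convexity $\tau$ lies
in $\st v$, so it is a face of a simplex containing $v$. The last assertion
follows by induction.
\end{proof}

In this situation we say that $\Sigma$ \emph{has convex stars}.

\section{Characterisation of bases of min-convex fuzzy sets.}\label{s:char}

Let $\Delta_n=\conv\{e_1,\ldots,e_n\}$. For $S\subseteq\{1,\ldots,n\}$, let
$\Delta_S$ be the face spanned by the $e_i$ with $i\in S$.

\begin{thmI}
For a family $P$ of min-convex fuzzy sets on $[0,1]^m$, the following are
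equivalent.
\begin{enumerate}
\item[i\textup{)}] $P$ is a pseudo-triangular basis.
\item[ii\textup{)}] $P$ is a separating, tight Ruspini partition.
\item[iii\textup{)}] $T_P$ is injective, and carries each face of $D$, including
$D$ itself, onto a union of faces of $\Delta_n$.
\end{enumerate}
When they hold, the triangulation in i\textup{)} has convex stars, and $P$ is a
triangular basis if, and only if, each $f_i$ is concave on its support.
\end{thmI}

\begin{proof}
Write $T=T_P$. If $T$ is injective, then it is a homeomorphism onto its range.

\smallskip
\textit{i}) $\Rightarrow$ \textit{ii}). The hats of $\Sigma$ give the barycentric
coordinates of a point, and the simplices contained in a $k$-dimensional face of
$D$ have at most $k+1$ vertices. So $H_\Sigma$ satisfies \textit{ii}). Composing
with $\theta$ preserves this.

\smallskip
\textit{ii}) $\Rightarrow$ \textit{iii}). Let $E$ be a face of dimension $k$. For
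a set $S$ of $k+1$ indices, put
\[
U_S=\{x\in E\mid f_i(x)>0\text{ for all }i\in S\}.
\]
By tightness, $U_S$ is an open subset of $\relint E$, and
$T(U_S)=T(E)\cap\relint\Delta_S$. This set is open in $\relint\Delta_S$ by
invariance of domain, and closed in it by compactness of $E$. Hence
$\Delta_S\subseteq T(E)$ whenever $U_S\neq\emptyset$.

The union of the $U_S$ is dense in $E$. Indeed, in a given non-empty open subset
of $\relint E$, pick a point at which as many $f_i$ as possible are non-zero.
Exactly the same ones are non-zero nearby, so $T$ embeds a $k$-ball in the face
of $\Delta_n$ that they span. There are thus $k+1$ of them. It follows that
$T(E)$ is the union of the $\Delta_S$ with $U_S\neq\emptyset$.

\smallskip
\textit{iii}) $\Rightarrow$ \textit{i}). For a face $E$ of $D$, let $K_E$ be the
collection of non-empty sets $S$ with $\Delta_S\subseteq T(E)$. By invariance of
domain, its maximal members have $\dim E+1$ elements. Put $C_S=T^{-1}(\Delta_S)$
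for $S\in K_D$. No $f_i$ is identically zero, so each point $v_i=T^{-1}(e_i)$ is
defined.

We claim that each $C_S$ is convex. If $S$ is maximal in some $K_E$, then $C_S$
is the closure of the intersection of $E$ with the supports of the $f_i$,
$i\in S$, and so is convex. Next let $S\in K_D$ have $m$ elements. If $S$ lies in
two maximal members of $K_D$, then $C_S$ is an intersection of two convex sets.
If it lies in only one, then $C_S$ is contained in the boundary of $D$, again by
invariance of domain, and so $S$ is maximal in $K_E$ for a facet $E$. Each
remaining member of $K_D$ is an intersection of members with $m$ elements. This
proves the claim.

Now $C_S$ is a compact convex set homeomorphic to $\Delta_S$. It therefore has
dimension $|S|-1$, and its relative boundary is the union of the $C_{S'}$ with
$S'\subsetneq S$. If $|S|>1$, it is the convex hull of that boundary. By
induction, $C_S$ is the simplex $\conv\{v_i\mid i\in S\}$. These simplices form a
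triangulation $\Sigma$ of $D$, and $\theta=T_{H_\Sigma}^{-1}\circ T$ is as
required.

\smallskip
The star of $v_i$ is the closure of the support of $f_i$, hence convex. If
$P=H_\Sigma$, each $f_i$ is concave on its support by (\ref{e:min}). Conversely,
assume this concavity. In the interior of an $m$-simplex, the non-zero members
of $P$ are concave and have constant sum, so they are affine. Hence $P=H_\Sigma$.
\end{proof}

\section{{\it Intermezzo}: formul\ae, theories, and Schauder hats.}\label{s:logic}

We use \cite{CDOM} as our reference for \luk{} logic. The connectives $\neg$,
$\wedge$, $\oplus$, $\odot$ are interpreted on $[0,1]$ by $1-x$, $\min\{x,y\}$,
$\min\{1,x+y\}$, $\max\{0,x+y-1\}$, respectively. A continuous function on $D$ is
\emph{piecewise linear} if it agrees at each point with one of finitely many
affine functions, its \emph{pieces}. By McNaughton's theorem \cite[\S9.1]{CDOM},
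the functions defined by formul\ae\ in $m$ variables are exactly the piecewise
linear functions $D\to[0,1]$ whose pieces have integer coefficients. They are
called \emph{McNaughton functions}. Formul\ae\ that define the same function are
provably equivalent.

As in \cite{CDM}, the \emph{theory} $\Theta_P$ consists of the formul\ae\ in
$X_1,\ldots,X_n$ that take the value $1$ throughout the range of $T_P$. For a
triangulation $\Sigma$ with vertices $v_1,\ldots,v_n$, let $\Ax_\Sigma$ consist of
\begin{align*}
&X_1\oplus\cdots\oplus X_n,\\
&\neg\bigl((X_1\oplus\cdots\oplus X_{j-1})\odot X_j\bigr)&&\text{for }j=2,\ldots,n,\\
&\neg(X_i\wedge X_j)&&\text{for $v_i$, $v_j$ distinct and non-adjacent.}
\end{align*}

\begin{cor}\label{c:axioms}
If $P$ is a pseudo-triangular basis of min-convex fuzzy sets over $\Sigma$, then
$\Theta_P$ is the deductive closure of $\Ax_\Sigma$.
\end{cor}

\begin{proof}
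The first two lines take the value $1$ at $x\in[0,1]^n$ exactly when
$\sum_ix_i=1$. The third line says that the $v_i$ with $x_i>0$ are pairwise
adjacent. By Theorem I and Lemma \ref{l:stars}, this means that they span a
simplex. So the models of $\Ax_\Sigma$ are the points in the range of $T_P$. For
a finite set of formul\ae, semantic and syntactic consequence coincide
\cite[4.6.7]{CDOM}.
\end{proof}

For a rational point $v$, let $\den v$ be the least common denominator of its
coordinates. Its \emph{homogeneous vector} is $(\den v)(v,1)\in\Z^{m+1}$. A
rational triangulation is \emph{unimodular} if the homogeneous vectors of the
vertices of each $m$-simplex form a basis of $\Z^{m+1}$. The functions
\[
s_v=h_v/\den v
\]
are then McNaughton functions. Following \cite{CDOM}, we reserve the name
\emph{Schauder hats} for them.

Any finitely many McNaughton functions are affine on the simplices of some
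unimodular triangulation; see \cite{Mundici} or \cite[\S9.1]{CDOM}. If the
McNaughton function $g$ is affine on the simplices of a unimodular triangulation,
then
\begin{equation}\label{e:normal}
g=\sum_v n_vs_v,\qquad\text{where }n_v=g(v)\den v\in\{0,1,2,\ldots\}.
\end{equation}
Since $g\leq1$, all sums here may be read as $\oplus$. This is the normal form
theorem referred to in the Prologue.

\section{How to make a triangular basis convex.}\label{s:refine}

Let $\Cx$ be a subdivision of $D$ into convex polytopes meeting face to face. Its
\emph{cells} are these polytopes and their non-empty faces. Call $\Cx$
\emph{coherent} if its $m$-dimensional cells are the maximal domains of linearity
of a convex function $\phi$ on $D$.

A \emph{derived subdivision} $\Cx'$ is obtained by choosing a point $b_F$ in the
relative interior of each cell $F$. Its simplices are spanned by the points
$b_{F_0},\ldots,b_{F_k}$, for chains of cells $F_0\subsetneq\cdots\subsetneq F_k$.
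If $\tau$ is such a simplex, we write $[\tau]=\{F_0,\ldots,F_k\}$.

We shall derive twice. Let $\Sigma$ be a derived subdivision of $\Cx'$, with
vertices $p_\tau\in\relint\tau$. The \emph{dual block} $\tau^*$ of
$\tau\in\Cx'$ is the union of the simplices $\conv\{p_{\tau_0},\ldots,p_{\tau_r}\}$
with $\tau\subseteq\tau_0\subsetneq\cdots\subsetneq\tau_r$. In general it is bent.
We make all dual blocks flat and convex at once by cutting off the faces of the
graph of $\phi$, at depths that decrease rapidly with the dimension. Such
truncations are classical: they are polar to the stellar subdivisions of
polytopes in \cite{ES}. What has to be shown is that their faces project onto
dual blocks.

\begin{lem}\label{l:blocks}
Let $\Cx$ be coherent, and let $\Cx'$ be any derived subdivision of it. The points
$p_\tau$ can be chosen so that every dual block $\tau^*$ is convex. If $\phi$ has
rational pieces and the $b_F$ are rational, the $p_\tau$ can be chosen rational.
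\end{lem}

\begin{proof}
The graph of $\phi$ over a cell $F$ is a bounded face of the epigraph of $\phi$.
So there is an affine function $\ell_F$ such that $d_F=\phi-\ell_F$ is
non-negative on $D$, and vanishes exactly on $F$. Thus $d_G(b_F)=0$ if
$F\subseteq G$, and there are constants with
\[
0<\alpha\leq d_G(b_F)\leq\beta\qquad\text{whenever }F\not\subseteq G.
\]
Choose $\eta>0$ with $\eta<\alpha$ and $\eta(1+\beta/\alpha)<1$, and put
$\epsilon_F=\eta^{1+\dim F}$. Then $\epsilon_F<\alpha$ for all $F$, and
\begin{equation}\label{e:eps}
\epsilon_F>(1+\beta/\alpha)\,\epsilon_G\qquad\text{whenever }F\subsetneq G.
\end{equation}
Set $u_F=d_F-\epsilon_F$. Each $u_F$ is affine on every cell of $\Cx$, and
\emph{each difference $u_F-u_G$ is affine on the whole of $D$}. For $x\in D$, let
$I(x)$ be the set of cells $F$ for which $u_F(x)$ is least.

Fix $\tau\in\Cx'$, with chain $F_0\subsetneq\cdots\subsetneq F_k$, and write the
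points of $\tau$ as $x=\sum_j\lambda_jb_{F_j}$.

\smallskip
\emph{Claim 1. If $x\in\tau$, then $I(x)\subseteq[\tau]$.}

Let $G\in I(x)$, and let $s$ be the sum of the $\lambda_j$ with
$F_j\not\subseteq G$. Since $u_G(x)\leq u_{F_k}(x)<0$, we have
$\alpha s\leq d_G(x)<\epsilon_G<\alpha$. Hence $s<1$, and there is a largest $i$
with $F_i\subseteq G$. If $F_i\neq G$, then (\ref{e:eps}) gives
\[
u_{F_i}(x)\leq\beta s-\epsilon_{F_i}
<(\beta/\alpha)\epsilon_G-\epsilon_{F_i}<-\epsilon_G\leq u_G(x),
\]
against the choice of $G$.

\smallskip
\emph{Claim 2. There is $p_\tau\in\relint\tau$ with $I(p_\tau)=[\tau]$.}

By Claim 1 it suffices to solve $u_{F_0}=\cdots=u_{F_k}$ in $\relint\tau$. For
$k=0$ there is nothing to do. Otherwise the equations read
\begin{equation}\label{e:system}
\sum_{j>i}\lambda_j\,d_{F_i}(b_{F_j})=\epsilon_{F_i}-\epsilon_{F_k},
\qquad i=0,\ldots,k-1.
\end{equation}
This triangular system determines $\lambda_k,\ldots,\lambda_1$ in turn, and
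$\lambda_k>0$. Let $i\leq k-2$, and suppose $\lambda_j>0$ for all $j>i+1$.
Equation $i+1$ yields $\sum_{j>i+1}\lambda_j\leq\epsilon_{F_{i+1}}/\alpha$.
Equation $i$ then yields
\[
\lambda_{i+1}\,d_{F_i}(b_{F_{i+1}})\geq
\epsilon_{F_i}-(1+\beta/\alpha)\,\epsilon_{F_{i+1}}>0.
\]
So $\lambda_1,\ldots,\lambda_k$ are positive. By equation $0$ their sum is at most
$\epsilon_{F_0}/\alpha<1$. Hence $\lambda_0>0$ as well, and the claim is proved.

\smallskip
Use these points to form $\Sigma$. Let $x$ be in the relative interior of the
simplex of $\Sigma$ given by $\tau_0\subsetneq\cdots\subsetneq\tau_r$. Take
$F\in[\tau_0]$ and any cell $G$. By Claim 2, the affine function $u_G-u_F$ is
non-negative at all the $p_{\tau_j}$, and it vanishes at all of them exactly when
$G\in[\tau_0]$. Therefore $I(x)=[\tau_0]$. Since $x\in\tau^*$ exactly when
$\tau\subseteq\tau_0$, we conclude that
\[
\tau^*=\{x\in D\mid u_F(x)\leq u_G(x)\text{ for all }F\in[\tau]
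\text{ and all cells }G\}.
\]
This set is convex. In the rational case, choose the $\ell_F$ and $\eta$ rational;
then so are the solutions of (\ref{e:system}).
\end{proof}

Give $p_\tau$ the \emph{colour} $\dim\tau$. Each $m$-simplex of $\Sigma$ has one
vertex of each of the colours $0,\ldots,m$. A wall lacks one colour, and both its
apices have that colour.

\begin{lem}\label{l:join}
The triangulation $\Sigma$ of Lemma \ref{l:blocks} has convex stars. Moreover, if
a wall lacks the colour $j$, then the segment joining its apices meets the segment
joining its vertices of colours $j-1$ and $j+1$, taken modulo $m+1$.
\end{lem}

\begin{proof}
A chain in $\Cx'$ containing $\tau$ is the union of a chain ending at $\tau$ and
a chain starting at $\tau$, and any two such chains can be so combined. The
simplices of $\Sigma$ given by chains of the first kind fill $\tau$, and those
given by chains of the second kind fill $\tau^*$. Thus $\st p_\tau$ is the union
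of all segments from $\tau$ to $\tau^*$. Both sets being convex,
\[
\st p_\tau=\conv(\tau\cup\tau^*).
\]

Now let a wall be given by the chain $(\tau_i)_{i\neq j}$, with $\dim\tau_i=i$.
By Lemma \ref{l:stars}, the segment joining its apices meets it at a point $x$. If
$j<m$, both apices lie in the convex set $\tau_{j+1}$, and so does $x$. As
$\tau_{j+1}$ is a union of simplices of $\Sigma$ with colours at most $j+1$, the
barycentric coordinates of $x$ vanish at all higher colours. If $j>0$, the same
argument with $\tau_{j-1}^*$ shows that they vanish at all colours below $j-1$.
\end{proof}

The second assertion of the lemma allows us to clear denominators without losing
convexity.

\begin{lem}\label{l:integer}
If the triangulation $\Sigma$ of Lemma \ref{l:blocks} is rational, then it has a
subdivision with convex stars whose hats are McNaughton functions.
\end{lem}

\begin{proof}
We use Freudenthal's edgewise subdivision \cite{Freudenthal,EG}. Order the
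vertices $v_0,\ldots,v_m$ of each $m$-simplex by colour. Let $\lambda_i$ be the
barycentric coordinates, and put $y_i=\lambda_0+\cdots+\lambda_i$, so that
$y_m=1$. For an integer $N\geq1$, the hyperplanes $N(y_i-y_j)\in\Z$ cut the
simplex into $N^m$ small simplices, with the following standard properties.
\begin{itemize}
\item The vertices of a small simplex lie on a closed path whose steps are the
vectors $(v_{i+1}-v_i)/N$, with $i$ modulo $m+1$, each used once.
\item Two small simplices with a common facet differ by the interchange of two
consecutive steps.
\item The barycentric coordinates of a small simplex have the form
$N(y_i-y_j)+k$, with $k\in\Z$.
\item The construction commutes with passing to faces.
\end{itemize}
By the last property we obtain a triangulation $\Sigma_N$ of $D$. Choose $N$ so
that all the affine functions $Ny_i$ have integer coefficients. Then the hats of
$\Sigma_N$ are McNaughton functions.

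It remains to see that all walls are good. This is automatic for $m=1$, so let
$m\geq2$. Consider first a wall that meets the interior of an $m$-simplex of
$\Sigma$. By the second property, its apices are opposite corners of a
parallelogram whose other two corners are vertices of the wall. So it is good.

Consider next a wall contained in a wall of $\Sigma$. Let the latter lack the
colour $j$ and have apices $a,b$, and write $c=v_{j-1}$, $d=v_{j+1}$. On the side
of $a$, only the steps $(a-c)/N$ and $(d-a)/N$ change $\lambda_j$. Just one vertex
of the small simplex has $\lambda_j>0$, so these steps are consecutive. The small
wall therefore has two vertices $x$ and $x+(d-c)/N$, and its apex is $x+(a-c)/N$.
The vertex $x$ is determined by the small wall, so the other apex is $x+(b-c)/N$.
These four points are the images of $c,d,a,b$ under a homothety, and $[a,b]$
meets $[c,d]$ by Lemma \ref{l:join}. So this wall is good, too.
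\end{proof}

\begin{thmII}
Let $m\geq1$, and let $g_1,\ldots,g_r\colon[0,1]^m\to\R$ be continuous and
piecewise linear. There is a triangular basis $H_\Sigma$ of min-convex fuzzy sets
such that
\[
g_k=\sum_v g_k(v)\,h_v,\qquad k=1,\ldots,r.
\]
Either one of the following can be required in addition.
\begin{enumerate}
\item[a\textup{)}] $\Sigma$ has at most $2^m(m+1)!\,(s^2+2m)^m$ simplices of
dimension $m$, where $s$ is the total number of pieces of the $g_k$.
\item[b\textup{)}] Provided all pieces have rational coefficients, each $h_v$ is
defined by a formula of \luk{} logic.
\end{enumerate}
\end{thmII}

\begin{proof}
Let $a_1,\ldots,a_s$ be the distinct pieces, and let $\Cx$ be the subdivision of
$D$ by the hyperplanes $a_i=a_j$. It is coherent, as witnessed by
$\phi=\sum_{i<j}|a_i-a_j|$. In the interior of an $m$-dimensional cell no two
pieces agree, so by continuity each $g_k$ is affine on that cell. Let $\Cx'$ be
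the barycentric subdivision, and take $\Sigma$ from Lemma \ref{l:blocks}. Its
hats are min-convex by Lemmas \ref{l:join} and \ref{l:stars}. The two sides of the
displayed identity are affine on each simplex and agree at the vertices, so they
are equal. For \textit{b}), pass to the subdivision of Lemma \ref{l:integer}.

For \textit{a}), consider a chain of cells $F_0\subsetneq\cdots\subsetneq F_m$.
There are at most $s^2+2m$ hyperplanes that are of the form $a_i=a_j$ or bound
$D$. For each $j\geq1$, record one that contains $F_{j-1}$ but not $F_j$, together
with the side on which $F_j$ lies. The record determines the affine hulls of all
the $F_j$, and then $F_0,F_1,\ldots,F_m$ in turn. So there are at most
$2^m(s^2+2m)^m$ such chains. Each gives $(m+1)!$ simplices of $\Sigma$ of
dimension $m$.
\end{proof}

In particular, take the $g_k$ to be the hats of an arbitrary triangulation. Then
the theorem splits the members of any triangular basis into min-convex parts, and
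these parts are multiples of the members of another triangular basis.

\section{How to write a formula in two variables in convex normal form.}
\label{s:normal}

In Theorem II\,\textit{b}) the hats are definable, but the coefficients $g_k(v)$
are rational numbers, and \luk{} logic cannot multiply by them. To get
(\ref{e:normal}) we need a unimodular triangulation. For $m=2$ we now build one,
by a different method.

In this section each rational point is identified with its homogeneous vector.
Unimodular triangulations of the square then correspond to subdivisions of the
cone over the square into cones generated by bases of $\Z^3$. A wall $\{p,q\}$
with apices $a,b$ is good as soon as
\begin{equation}\label{e:good}
a+b\in\R_+p+\R_+q,
\end{equation}
where $\R_+=[0,\infty)$. Let $K$ be a unimodular triangulation. For each wall
$\{u,v\}$ of $K$, with apices $w,w'$, unimodularity gives integers $c_u,c_v$,
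possibly negative, such that
\begin{equation}\label{e:wall}
w+w'=c_uu+c_vv.
\end{equation}

\begin{lem}\label{l:N}
There are integers $N_{uv}\geq1$, one for each ordered pair of adjacent vertices
of $K$, such that in the situation of \textup{(\ref{e:wall})}
\[
c_u+N_{uw}+N_{uw'}-c_vN_{uv}\geq0.
\]
\end{lem}

\begin{proof}
Fix $u$. Let $\|x\|$ be the distance from $x$ to the line $\R u$; this is a
Euclidean norm on $\R^3/\R u$. In that plane $w+w'=c_vv$, and $w,w'$ lie strictly
on opposite sides of $\R v$. Hence $\|w\|+\|w'\|>|c_v|\,\|v\|$. Now take
$N_{uv}=\lceil t\|v\|\rceil$ for all neighbours $v$ of $u$, with $t$ large.
\end{proof}

\begin{lem}\label{l:unimodular}
Every unimodular triangulation $K$ of the square has a unimodular subdivision
with convex stars.
\end{lem}

\begin{proof}
Fix integers as in Lemma \ref{l:N}. The \emph{nodes} of an edge $\{u,v\}$ of $K$
are the vectors $v+ku$ with $1\leq k\leq N_{uv}$, and $u+kv$ with
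$1\leq k\leq N_{vu}$.

\smallskip
\emph{Sectors.} Let $\{u,v,w\}$ be a triangle of $K$, and put $z=u+v+w$. Its cone
is the union of three \emph{sectors}, each generated by $z$ and two of $u,v,w$.
The sector generated by $z,u,v$ is the closed cone over the quadrant
$Q=z+\R_+u+\R_+v$. We shall subdivide $Q$ into pieces of three shapes:
\[
\conv\{x,x+e,x+f\},\qquad[x,x+e]+\R_+f,\qquad x+\R_+e+\R_+f.
\]
Here $x$ is an integer point of $Q$, and $e,f$ is a basis of $\Z u+\Z v$. We call
these shapes triangles, strips, and wedges. The closed cones over them are
generated by $\{x,x+e,x+f\}$, $\{x,x+e,f\}$, and $\{x,e,f\}$, respectively. Each of
these sets is a basis of $\Z^3$.

\smallskip
\emph{First subdivision.} At the corner $u$ of the triangle, put
$L=N_{uv}+N_{uw}-1$ and $z_s=z+su$ for $0\leq s\leq L$. Choose pairs $(k_s,l_s)$,
for $1\leq s\leq L$, that lead from $(1,1)$ to $(N_{uv},N_{uw})$ by raising one
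entry by $1$ at each step. Then $k_s+l_s=s+1$, and so
\begin{equation}\label{e:crease}
(v+k_su)+(w+l_su)=z_s.
\end{equation}
Write $q_s=v+k_su$. The half $z+\R_+(u+v)+\R_+u$ of $Q$ is subdivided by
\begin{itemize}
\item the strips $[z_{s-1},z_s]+\R_+q_s$, for $1\leq s\leq L$;
\item the \emph{inner wedges} $z_s+\R_+q_s+\R_+q_{s+1}$, for those $1\leq s<L$ with
$q_{s+1}=q_s+u$;
\item the \emph{end wedge} $z_L+\R_+q_L+\R_+u$.
\end{itemize}
In the adjacent sector, generated by $z,u,w$, do the same with $w+l_su$ in place
of $q_s$. Proceed likewise at every corner of every triangle. Call the strips and
wedges so obtained \emph{regions}. A half-line common to two regions of one
quadrant is a \emph{seam}. Its direction is a node.

\smallskip
\emph{Second subdivision.} Fix an integer $M\geq1$. Each region consists of the
points $p+\xi e+\zeta f$, where $\xi$ and $\zeta$ range over $[0,1]$ or $\R_+$. For
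the strips above we take $p=z_{s-1}$, $e=u$, $f=q_s$. Whenever $e$ is a node, cut
the region along the lines $\xi=1,\ldots,M$. Whenever $f$ is a node, cut it along
$\zeta=1,\ldots,M$. This produces strips, wedges and unit parallelograms. Cut each
parallelogram along its diagonal parallel to $e-f$.

A seam $p+\R_+q$ is cut at the points $p+q,\ldots,p+Mq$ from both sides. The cone
on $z,u$ is cut at $z_1,\ldots,z_L$ from both sides. The cone on an edge of $K$ is
cut exactly at its nodes. So everything fits together into a unimodular
subdivision of $K$. We check (\ref{e:good}) for its four kinds of walls.

\smallskip
\emph{1. Walls inside a region.} For a diagonal, the sum of the apices equals the
sum of the endpoints. The other walls are, up to exchanging $e$ and $f$, segments
$[x,x+f]$ or half-lines $x+\R_+f$. For the wall $\{x,x+f\}$, one apex is $x-e+f$,
and the other is $x+e$ or $e$. The sum is $2x+f$ or $x+f$. For the wall $\{x,f\}$,
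one apex is $x-e$, and the other is $x+e$ or $e$. The sum is $2x$ or $x$.

\smallskip
\emph{2. Walls on a seam.} Let the seam have direction $q$. Its walls have the
form $\{x,x+q\}$ or $\{x,q\}$. If the seam starts at $z$, then $q=u+v$. In both
cases the apices are $x+u$ and $x+v$, with sum $2x+q$.

Otherwise, by symmetry, it starts at some $z_s$ with $s\geq1$. The apices are then
as follows, according to the regions on the two sides.
\[
\begin{array}{c|cc|ccc}
&\multicolumn{2}{c|}{\text{side of }-u}&\multicolumn{3}{c}{\text{side of }+u}\\
\text{wall}&\text{strip}&\text{inner wedge}&\text{strip}&\text{inner wedge}
&\text{end wedge}\\ \hline
\{x,x+q\}&x+q-u&x+q-u&x+u&x+q+u&u\\
\{x,q\}&x-u&x+q-u&x+u&x+q+u&u
\end{array}
\]
In the first row the sum is $2x+q$, $2x+2q$ or $x+q$. In the second row it is a
non-negative combination of $x$ and $q$.

\smallskip
\emph{3. Walls between two sectors of a triangle.} The wall $\{z_{s-1},z_s\}$ has
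apices $z_{s-1}+v+k_su$ and $z_{s-1}+w+l_su$. By (\ref{e:crease}) their sum is
$2z_{s-1}+z_s$. The wall $\{z_L,u\}$ has apices $z_L+v+k_Lu$ and $z_L+w+l_Lu$, with
sum $3z_L$.

\smallskip
\emph{4. Walls contained in a wall $\{u,v\}$ of $K$.} Let $w,w'$ be as in
(\ref{e:wall}). Two consecutive nodes $q,q'$ are the directions of one inner wedge
on each side. Let these wedges start at $p$ and $p'$. The apices of $\{q,q'\}$ are
$p+M(q+q')$ and $p'+M(q+q')$. By (\ref{e:wall}), the vector $p+p'$ lies in
$\Z u+\Z v=\Z q+\Z q'$, and it does not depend on $M$. So (\ref{e:good}) holds for
large $M$.

Up to exchanging $u$ and $v$, the one remaining wall is $\{u,q\}$ with
$q=v+N_{uv}u$. Its apices come from the two end wedges. By (\ref{e:crease}) they
are
\[
(M+1)q+w+N_{uw}u\qquad\text{and}\qquad(M+1)q+w'+N_{uw'}u.
\]
By (\ref{e:wall}) their sum is
\[
(2M+2+c_v)\,q+(c_u+N_{uw}+N_{uw'}-c_vN_{uv})\,u.
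\]
The second coefficient is non-negative by Lemma \ref{l:N}, and the first is so for
large $M$.

\smallskip
Only finitely many lower bounds on $M$ have been imposed. Once they are met, all
walls are good, and Lemma \ref{l:stars} applies.
\end{proof}

Call a formula \emph{linear} if it defines a function $\min\{1,\max\{0,\ell\}\}$,
where $\ell$ is affine with integer coefficients.

\begin{thmIII}
Given finitely many formul\ae\ of \luk{} logic in two variables, there is a
unimodular triangulation of $[0,1]^2$ with the following properties.
\begin{enumerate}
\item[i\textup{)}] Each of its Schauder hats is min-convex, and is defined by a
lattice conjunction of linear formul\ae.
\item[ii\textup{)}] Each given formula is provably equivalent to a strong
disjunction of these conjunctions. Repetitions are allowed, and the empty
disjunction is $\bot$.
\end{enumerate}
\end{thmIII}

\begin{proof}
Take a unimodular triangulation on whose simplices the functions defined by the
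formul\ae\ are affine, and subdivide it by Lemma \ref{l:unimodular}. The hats are
min-convex by Lemma \ref{l:stars}. By unimodularity, the functions
$\ell_{v,\sigma}/\den v$ have integer coefficients. By (\ref{e:min}), $s_v$ is the
minimum of their truncations to $[0,1]$. This proves \textit{i}), and \textit{ii})
is (\ref{e:normal}).
\end{proof}

\section{Epilogue.}

Theorem I shows that a few demands on a family of fuzzy sets, namely that it be a
separating, tight Ruspini partition with min-convex members, force it to live on a
triangulation of a very special kind. Theorem II shows that such triangulations
nevertheless refine all others. For the designer of a fuzzy system, this means
that any continuous piecewise linear input-output map on $[0,1]^m$ is realised
exactly by rules with convex antecedents and constant consequents, at most $m+1$
of which fire at a time. By Corollary \ref{c:axioms}, all that \luk{} logic can say
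about those antecedents follows from the Ruspini condition and the list of
incompatible pairs.

The main question left open is whether Theorem III holds for $m\geq3$. It amounts
to asking whether every unimodular triangulation of the cube has a unimodular
subdivision with convex stars. Our two constructions do not combine to answer it.
The first gives no control over determinants, and the second relies on a case
analysis in the plane. The proof of Lemma \ref{l:unimodular} makes no use of the
square, so it also shows that every complete unimodular fan in $\R^3$ has a
unimodular refinement that is locally convex in the sense of \cite{LR}. The
question can thus be put for smooth toric varieties as well.

A second question is which graphs occur in Corollary \ref{c:axioms} for a given
$m$. For $m=1$ they are the paths \cite{CDM}. An answer for larger $m$ would
describe the theories of min-convex triangular bases in purely syntactic terms.

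\end{document}
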